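# Null Distribution and Exact Power of Copula Divergence from Fixed to Exponentially Small Significance Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copula Divergence is the Wasserstein distance between the Gaussianized ranks of a bivariate sample and the independent Gaussian law. Screening $p$ features with it requires its null quantiles at levels near $1/p$. For the default order $r=1$, we determine these quantiles at all levels $e^{-s}$ with $s\le n^{1/5}$. When $s\to\infty$, a single variational formula applies. It is the Kantorovich–Rubinstein problem with a penalty that solves a singular Monge–Ampère equation. The formula gives a chi-square type tail for $s\ll\log n$, a Gaussian tail for $s\gg\log n$, and a nonlinear large deviation rate at the polynomial levels in between. At fixed levels, the statistic has fluctuations of order $(n\log n)^{-1/2}$ and a weighted chi-square limit. We also obtain the exact detection boundary in every bounded direction, and the boundary for screening with false discovery control. The same results give the upper tail of the uniform Ajtai–Komlós–Tusnády transport cost at the scale of its mean.

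*Keywords:* feature screening, homogenization, large deviations, optimal matching, rank test

## 1 Introduction

Marginal screening shortens a long list of features by computing one measure of dependence for each. Cheng, Li and Ke (2026) proposed Copula Divergence for this task. It is a rank statistic, so all features that are independent of the response share one null law. Their procedure CD-Screen orders the features by this statistic. Their procedure CD-FDR simulates the null law, whose limit they leave unidentified. What either procedure can discover depends on the far tail of that law, since a rare signal among $p$ features must exceed the quantile of level about $1/p$.

The statistic is a planar matching cost. Ajtai, Komlós and Tusnády (1984) showed that such costs have order $\sqrt{\log n/n}$. Ambrosio, Stra and Trevisan (2019) found the leading constant for quadratic cost. Armegioiu et al. (2026) found it for every power on the torus through a parabolic Monge–Ampère flow, and Huang et al. (2026) treated $r=1$ on the square. Central limit theorems at rate $\sqrt n$ degenerate under the null (del Barrio and Loubes, 2019). Feng and Mordant (2026) obtained nondegenerate null limits for quadratic cost on the torus. Ganesh and O'Connell (2007) treated deviations much larger than the mean.

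These results leave two gaps. First, the known planar limit law rests on a linearization that is special to quadratic cost. The recommended Copula Divergence has $r=1$ and uses the $\ell_1$ norm, so its cost is neither smooth nor strictly convex. Second, when $p$ is a power of $n$, the relevant deviations have the same order as the mean. Neither a limit law nor a moderate deviation principle reaches this range.

We close both gaps. The mechanism is that fine-scale sampling noise regularizes the transport problem seen at coarse scales. A potential with local slope $q$ can gain an amount proportional to $w(q)$ from that noise, where $\det D^2w=4/w^2$. The resulting penalized problem determines the null quantiles and the power. To reach fixed levels, we also prove that the optimal potential responds linearly to small coarse perturbations.

The equation for $w$ is the Legendre dual, self-similar form of the flow of Armegioiu et al. (2026). Our pairing of Dirichlet and Neumann problems follows Armstrong, Kuusi and Mourrat (2019). The blow-up argument is in the spirit of Avellaneda and Lin (1987) and Savin (2007), and the linear response uses the div–curl idea of Murat and Tartar.

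Section 2 describes the null law, Section 3 the power, and Section 4 the consequences for screening. Section 5 discusses the scope of the results. All proofs are in the two appendices.

## 2 Null Distribution of Copula Divergence

### 2.1 Copula Divergence and Its Estimator

Let $\mu=N(0,I_2)$, with density $\rho$, and write $L=\log n$. The cost $\|\cdot\|$ is any norm on $\mathbb R^2$ that is invariant under a quarter turn, for example $\ell_1$ or $\ell_2$. Let $K$ be its dual unit ball and $\mathrm{Lip}=\{u:\nabla u\in K\text{ a.e.}\}$. For a signed measure $\sigma$ of mass zero, put
$$\|\sigma\|_{KR}=\sup_{u\in \mathrm{Lip}}\langle\sigma,u\rangle .$$
The 1-Wasserstein distance between $P$ and $P'$ is $\|P-P'\|_{KR}$. We identify a centered $h\in L^2(\mu)$ with the measure $h\mu$, and write $\|h\|_2$ for its norm in $L^2(\mu)$.

Take $n$ i.i.d. copies of a pair with continuous marginals, and let $(R_i,R_i')$ be their ranks. The estimator of Cheng, Li and Ke is
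$$\widehat{CD}=\Big\|\frac1n\sum_{i=1}^n\delta_{(\Phi^{-1}(R_i/(n+1)),\,\Phi^{-1}(R'_i/(n+1)))}-\mu\Big\|_{KR}.$$
Since only ranks enter, we may take both marginals to be standard normal. The null hypothesis is then that the pair has law $\mu$. We denote the null quantiles by
$$q_n(s)=\inf\{x:\mathbb P_0(\widehat{CD}>x)\le e^{-s}\}.$$
Let $\mathcal H\subset L^2(\mu)$ consist of the functions whose conditional mean given either coordinate is zero. Let $\Pi$ be the orthogonal projection onto $\mathcal H$.

### 2.2 A Regularized Divergence

There is a unique concave $w\in C(K)\cap C^\infty(\operatorname{int}K)$, positive in the interior, such that
$$\det D^2w=4/w^2\ \text{ in }\operatorname{int}K,\qquad w=0\ \text{ on }\partial K. \tag{1}$$
This holds on every bounded convex domain (Cheng and Yau, 1977; Le, 2022). By uniqueness, $w$ is invariant under a quarter turn.

Put $\kappa=w(0)=\max w$ and $d\omega=(\rho/8\pi)^{1/2}dx$, so that $\omega=N(0,2I_2)$. For centered $h\in L^2(\mu)$, define
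$$\mathcal R(h)=\sup_{u\in\mathrm{Lip}}\Big\{\langle h,u\rangle-\int\big(\kappa-w(\nabla u)\big)d\omega\Big\},\qquad 
\|h\|_*^2=\sup_{v}\Big\{2\langle h,v\rangle-\int|\nabla v|^2d\omega\Big\}.$$
Here $|\cdot|$ is the Euclidean norm. Finally, set
$$\Lambda(b)=\sup\{\mathcal R(h):h\in\mathcal H,\ \|h\|_2^2\le 2b\},\qquad \sigma_*=\sup\{\|h\|_{KR}:h\in\mathcal H,\ \|h\|_2=1\}.$$

**Lemma 2.1.**

(a) On $\mathcal H$, the form $\|\cdot\|_*^2$ is given by a Hilbert–Schmidt operator. It has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and an orthonormal eigenbasis $(h_i)$.

(b) $\mathcal R$ is convex, and $\|h\|_{KR}-\kappa\le\mathcal R(h)\le\|h\|_{KR}$. As $x\to0$, $x^{-2}\mathcal R(xh)\to\kappa\|h\|_*^2/4$, uniformly on bounded subsets of $L^2(\mu)$.

(c) $\Lambda$ is an increasing homeomorphism of $[0,\infty)$. It satisfies $\Lambda(b)\sim\kappa\lambda_1b/2$ as $b\to0$, and $\Lambda(b)\sim\sigma_*\sqrt{2b}$ as $b\to\infty$.

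### 2.3 Null Quantiles

**Theorem 2.2 (Quantiles at vanishing levels).** If $s=s_n\to\infty$ and $s\le n^{1/5}$, then
$$q_n(s)-\mathbb E_0\widehat{CD}\ \sim\ \sqrt{\frac{\log n}{n}}\;\Lambda\Big(\frac{s}{\log n}\Big).$$
Moreover, $\mathbb E_0\widehat{CD}\sim\kappa\sqrt{\log n/n}$. In particular, for every $x>0$,
$$\mathbb P_0\Big(\widehat{CD}>(\kappa+x)\sqrt{\log n/n}\Big)=n^{-\Lambda^{-1}(x)+o(1)}.$$

**Theorem 2.3 (Fixed levels).** Let $Z_i$ be independent standard normal variables. Under the null,
$$\sqrt{n\log n}\,\big(\widehat{CD}-\mathbb E_0\widehat{CD}\big)\ \Rightarrow\ \frac\kappa4\sum_i\lambda_i(Z_i^2-1),$$
and all moments converge.

The centered quantile is therefore asymptotic to $\kappa\lambda_1s/(2\sqrt{n\log n})$ for $1\ll s\ll\log n$, and to $\sigma_*\sqrt{2s/n}$ for $s\gg\log n$. The transition between the two occurs at polynomial levels.

**Theorem 2.4 (Other scores and unranked data).** Theorems 2.2 and 2.3 remain true under either or both of the following changes.

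(a) The statistic is $\|\mu_n-\mu\|_{KR}$, where $\mu_n$ is the empirical measure of an i.i.d. sample from $\mu$. Then $\mathcal H$ is the space of all centered functions.

(b) The law $\mu$ is uniform on $[0,1]^2$, and the scores are $i/(n+1)$. Then $d\omega=(8\pi)^{-1/2}dx$ on the square. The constant $\kappa$ in the statement of Theorem 2.2 becomes $\kappa/\sqrt{8\pi}$.

## 3 Power of Copula Divergence

Fix a bounded $h\in\mathcal H$ with $\|h\|_2=1$. We consider alternatives under which the Gaussianized pair has law
$$\big(1+\tau_n\sqrt{2s/n}\;h\big)\mu,\qquad\tau_n\to\tau>0. \tag{2}$$
At level $e^{-s}\to0$, the likelihood ratio test that knows $h$ has its boundary at $\tau=1$.

For $0<\beta<\infty$, let $\tau_\beta(h)$ be the unique positive root $\tau$ of $\mathcal R(\tau\sqrt{2\beta}\,h)=\Lambda(\beta)$. At the endpoints, put
$$\tau_0(h)=\sqrt{\lambda_1}/\|h\|_*,\qquad\tau_\infty(h)=\sigma_*/\|h\|_{KR}.$$

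**Theorem 3.1 (Exact power).**

(a) Let $s\to\infty$, $s\le n^{1/5}$ and $s/\log n\to\beta\in[0,\infty]$. Under (2), $\mathbb P(\widehat{CD}>q_n(s))$ tends to one if $\tau>\tau_\beta(h)$, and to zero if $\tau<\tau_\beta(h)$.

(b) Under $(1+x\sqrt{L/n}\,h)\mu$, we have $\sqrt{n/L}\,\widehat{CD}\to\kappa+\mathcal R(xh)$ in probability.

(c) Under $(1+xh/\sqrt n)\mu$, the statistic in Theorem 2.3 converges in law to
$$\frac\kappa4\sum_i\lambda_i\big\{(Z_i+x\langle h,h_i\rangle)^2-1\big\}.$$

By (c), the test has nontrivial power at the parametric rate in every bounded direction, although its bias is larger than that rate.

Part (b) describes how weak features are ranked. The population divergence there is $\sqrt{L/n}\,\|xh\|_{KR}$, but the estimator follows $\mathcal R(xh)$. The two orderings can disagree. For example, take $h=f(x_1/\eta)f(x_2/\eta)$ with $f$ an odd bump function. Then $\|h\|_{KR}=O(\eta^3)$, while $\|h\|_*\ge c\eta^2$. By Lemma 2.1(b), one feature can have an arbitrarily large multiple of another's Copula Divergence and still be ranked below it with probability tending to one.

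## 4 False Discovery Control

Let $\mathcal A$ be the active set among $p$ features, with $1\le|\mathcal A|\le p^{1-c}$ for some $c>0$. Put $s=\log(p/|\mathcal A|)$.

**Condition 1.** We have $s\to\infty$, $s\le n^{1/6}$ and $s/\log n\to\beta\in[0,\infty]$. Each active feature and the response jointly follow (2). Each inactive feature is independent of the response.

**Theorem 4.1 (Screening boundary).** Assume Condition 1.

(a) Suppose $\tau>\tau_\beta(h)$. Apply the procedure of Benjamini and Yekutieli (2001) at level $\alpha$ to the exact p-values of $\widehat{CD}$. Its false discovery rate is at most $\alpha$, and the selected fraction of $\mathcal A$ tends to one in probability. The dependence among the features may be arbitrary.

(b) Suppose $\tau<\tau_\beta(h)$, and that the inactive features and the response are mutually independent. Fix $\eta>0$. With probability tending to one, every threshold on $\widehat{CD}$ that keeps at least $\eta|\mathcal A|$ active features has false discovery proportion at least $1-\eta$.

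Part (b) covers data-driven thresholds, including that of CD-FDR.

## 5 Conclusion and Discussion

The functional $\mathcal R$ governs Copula Divergence across significance levels. With few features, the test behaves like a quadratic test in the norm $\|\cdot\|_*$. With superpolynomially many features and few signals, the population divergence determines detection. In polynomial dimension, the full nonlinear functional is needed.

Our results concern $r=1$. Theorem 2.2 gives the centered quantile to first order, so it determines tail probabilities on the logarithmic scale. The errors in the proofs vanish slowly, and simulation remains the practical way to calibrate the test at moderate levels.

## Appendix A. Auxiliary Lemmas and Theorems

### A.1 Conventions and cited results

Put $T=L/(8\pi)$, $g=\lceil\log^2T\rceil$ and $m=2^g$. A quantity is *negligible* if it is $O(T^{-A})$ for every $A$. For example, $T^Cm^{-c}$ is negligible. The symbol $\epsilon$ denotes deterministic negligible quantities. Like $C$ and $c$, it may change from line to line. Optimizers are chosen measurably.

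Except in B.6, the letters $p$ and $q$ denote vectors. Let $D=[0,1]^2$, and let $[\,\cdot\,]_M$ denote averaging over the cells of the $M\times M$ grid.

Besides standard concentration inequalities, we use the following results.

- **(R1)** Let $x_1,\dots,x_N$ be i.i.d. with law $P$. If $P$ is uniform on $D$, then $\mathbb E\|\sum_i(\delta_{x_i}-P)\|_{KR}\le C\sqrt{N\log 2N}$ (Ajtai et al., 1984; Bobkov and Ledoux, 2021). For any $P$ and $x_0$, this expectation is at most $C\sqrt N\log(2N)(\mathbb E|x_1-x_0|^5)^{1/5}$ (Fournier and Guillin, 2015).
- **(R2)** Take $N$ i.i.d. centered vectors in $\mathbb R^d$ of length at most $b$. Their normalized sum is within $C\sqrt d\,b\log(2N)/\sqrt N$, in 2-Wasserstein distance, of the Gaussian law with the same covariance (Zhai, 2018).
- **(R3)** On a convex domain, $\|\sigma\|_{KR}$ is the infimum of $\int\|j\|$ over the $j\in L^1$ that satisfy $\int j\cdot\nabla f=\langle\sigma,f\rangle$ for all Lipschitz $f$ (Cúth, Kalenda and Kaplický, 2017).

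A *noise of index $t$* on a grid of square cells $c$ is $\zeta=\sum_c\zeta_c$, where
$$\zeta_c=(|c|/N)^{1/2}\sum_{i\le N}(\delta_{x_{c,i}}-\mathrm{Unif}_c),\qquad N=\lceil e^{8\pi t}\rceil ,$$
and the points are independent and uniform in their cells. Throughout, $\eta T\le t\le T$ for an arbitrary fixed $\eta>0$.

We have $\operatorname{Var}\langle\zeta,f\rangle\le\int f^2$ and $\mathbb E\|\zeta_c\|_{KR}\le C\sqrt t\,|c|$. On a square $S$ of $l\times l$ cells, $|S|^{-1}\langle\zeta,u\rangle$ is unchanged when space and $u$ are dilated together. By McDiarmid's inequality, its supremum over any class of $C$-Lipschitz functions is sub-Gaussian about its mean, with scale $C/l$.

Let $\xi$ denote white noise on $D$ with its spatial mean removed.

**Lemma A.1.** Let $\zeta'$ be a noise on the single cell $D$ with $N'$ points. Suppose $M\le\exp(CT^{2/5})$ and that $\lceil e^{8\pi t}\rceil M^2/N'-1$ is negligible. Then one can construct $\xi$, and a noise $\zeta$ of index $t$ on the $M\times M$ grid independent of $([\zeta']_M,\xi)$, such that
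$$\mathbb E\|\zeta'-[\zeta']_M-\zeta\|_{KR}+\mathbb E\|[\zeta'-\xi]_M\|_{KR}\le\epsilon .$$

*Proof.* Draw an i.i.d. sequence in each cell, independently of the multinomial counts $n_c$. Use its first $n_c$ points for $\zeta'$ and its first $N$ points for $\zeta$. Since $\mathbb E|n_c/N-1|\le\epsilon$, (R1) bounds the first term. The second term is bounded by (R2) with $d=M^2$ and $b=M$. ∎

For a function $f$ of mean zero on $D$, let $\mathcal Vf=\nabla(-\Delta)^{-1}f$, with Neumann boundary conditions. Thus $\langle f,u\rangle=\int\mathcal Vf\cdot\nabla u$. Suppose $f$ is random and centered, with covariance at most the identity and of rank at most $d$. The $i$th Neumann eigenvalue has order $i$, so
$$\mathbb E\int|\mathcal Vf|^2\le C\log 2d,\qquad\mathbb E\int|\nabla\mathcal Vf|^2\le d. \tag{A.1}$$

### A.2 Effective costs

Take a noise of index $t$ with unit cells, and let $S=[0,m^3]^2$. For $q\in K$ and $p\in\mathbb R^2$, define
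$$W_t(q)=m^{-6}\,\mathbb E\sup\{\langle\zeta,\varphi\rangle:\ \varphi|_{\partial S}=0,\ |\varphi|\le m^2,\ q+\nabla\varphi\in K\},$$
$$H_t(p)=\sup_{q\in K}\{p\cdot q+W_t(q)\}.$$
On $K$, the function $W_t$ is concave and $0\le W_t\le C\sqrt t$. We set $W_t=0$ off $K$. The function $H_t$ is convex, nonnegative and $C$-Lipschitz. Both are invariant under a quarter turn.

**Lemma A.2.** On a square $S$ of $m\times m$ cells, there is $R\ge0$ with $\mathbb ER\le\epsilon$ such that, for all $u\in\mathrm{Lip}$ and all $p$,
$$\langle\zeta,u\rangle+\int_Sp\cdot\nabla u\le|S|\{H_t(p)+R+C|p|/m\}.$$

*Proof.* Take unit cells. Up to additive constants, $\mathrm{Lip}$ is covered by $e^{Cm}$ classes $\mathcal U_f=\{u\in\mathrm{Lip}:|u-f|\le1\text{ on }\partial S\}$, with $f\in\mathrm{Lip}$ defined on $\mathbb R^2$. Put $X_f=\sup_{\mathcal U_f}\langle\zeta,u\rangle$ and $q_f=m^{-2}\int_S\nabla f$.

The sub-Gaussian bound gives $\mathbb E\max_f(X_f-\mathbb EX_f)_+\le Cm^{3/2}$. On $\mathcal U_f$ we have $\int_S\nabla u=m^2q_f+O(m)$. It therefore suffices to show that
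$$m^{-2}\mathbb EX_f\le W_t\big(q_f/(1+C/m)\big)+\epsilon.$$

Let $u$ attain $X_f$. Put $f_1=\int_Df(\cdot+y)dy$ and $v=\min\{1,\operatorname{dist}(\cdot,S^c)\}(u-f_1)$. Since $f_1$ is deterministic, $\mathbb E\langle\zeta,v\rangle=\mathbb EX_f+O(m\sqrt T)$.

Extend the noise to the plane. Repeat this construction on every translate $S+z$, $z\in\mathbb Z^2$, to obtain $v_z$. Set $\varphi=m^{-2}\sum_zv_z$. Then $|\varphi|\le Cm$, and $\mathbb E\langle\zeta_c,\varphi\rangle=m^{-2}\mathbb E\langle\zeta,v\rangle$ for every cell.

Almost every point lies in $m^2$ translates, and in the boundary layer of $O(m)$ of them. At that point, the gradients of the translated maximizers average to an element of $K$. The translates of $\nabla f_1$ average to $q_f+O(1/m)$. Hence $q_f+\nabla\varphi\in(1+C/m)K$.

Multiply $\varphi$ by a cutoff on $[0,m^3]^2$ with a boundary layer of width $m^2$. This preserves the inclusion with a larger $C$, and affects a fraction $O(1/m)$ of the cells. Dividing by $1+C/m$ gives the required competitor. ∎

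For the rest of Appendix A, $M$ is a multiple of $m^3$ with $m^7\le M\le\exp(4\pi T^{2/5})$. We take $\zeta$ of index $t$ on the $M\times M$ grid of $D$ and an independent $\xi$, and put
$$\nu=\zeta+[\xi]_M .$$

**Lemma A.3.** There are centered fields $V_1,\dots,V_g$, depending only on $\zeta$, with $\mathbb E\int|V_i|^2\le Cig$. There is also $R\ge0$ with $\mathbb ER\le\epsilon$ such that, for all $u\in\mathrm{Lip}$ and $Y\in H^1(D;\mathbb R^2)$,
$$\langle\zeta,u\rangle+\int Y\cdot\nabla u\le\sum_{i=1}^g2^{-i}\int H_t(Y+V_i)+R+\frac Cm\int\Big(|Y|+\frac{|\nabla Y|}M\Big).$$

*Proof.* Let $\zeta_i=[\zeta]_{Mm^{3i}}$, so that $\zeta_0=0$. Telescoping gives
$$\zeta=\sum_{i=1}^g2^{-i}\{(\zeta-\zeta_i)+2\zeta_{i-1}\}+2^{-g}(\zeta+\zeta_g).$$
Each summand omits one band of scales. Let $V_i=2\mathcal V\zeta_{i-1}$, computed separately in each original cell. By (A.1), $\mathbb E\int|V_i|^2\le Cig$ and $\mathbb E\int|\nabla V_i|\le CMm^{3i-3}$. The last term of the identity is negligible in expected norm.

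By Lemma A.1, $\zeta-\zeta_i$ is, up to a negligible error, a noise of index $t_i=t-\log(m^{6i})/8\pi$ on the finer grid. Apply Lemma A.2 on its $m\times m$ blocks, with $p$ the block average of $Y+V_i$. These blocks have side $m^{1-3i}/M$. By Poincaré's inequality, replacing $Y+V_i$ by its block averages costs no more than the stated errors.

This proves the inequality with $H_{t_i}$ in place of $H_t$. It remains to check that $W_{t_i}\le W_t+\epsilon$. To do so, paste together the optimizers for $W_{t_i}(q)$ on the $m^3\times m^3$ blocks of the finer grid. The pasted function is admissible for $W_t(q)$ and independent of $\zeta_i$, so its pairing with $\zeta_i$ has mean zero. ∎

**Lemma A.4.** There is $R\ge0$ with $\mathbb ER\le\epsilon$ that has the following property. For every $Q:D\to K$ with $|\nabla Q|\le Mm^{-7/2}$, some $\varphi$ vanishing on $\partial D$ satisfies
$$|\varphi|\le m^2/M,\qquad Q+\nabla\varphi\in(1+\epsilon)K,\qquad\langle\nu,\varphi\rangle\ge\int W_t(Q)-R .$$

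*Proof.* Divide $K$ into $O(m^2)$ pieces of diameter at most $1/m$. In each piece, choose a point $q_l$ that maximizes $W_t$ to within $1/m$.

On each block $S$ of $m^3\times m^3$ cells, let $\varphi_{S,l}$ be the rescaled optimizer for $q_l$. Then $|S|^{-1}\langle\zeta,\varphi_{S,l}\rangle-W_t(q_l)$ is sub-Gaussian with scale $Cm^{-3}$. Given $\zeta$, the variable $|S|^{-1}\langle[\xi]_M,\varphi_{S,l}\rangle$ is centered Gaussian with standard deviation at most $1/m$. The maxima over $l$ of both errors therefore have negligible means.

In each block, pick $x$ with $W_t(Q(x))$ at least its block average. Use $\varphi_{S,l}$ for the piece that contains $Q(x)$. The oscillation of $Q$ on a block is $O(m^{-1/2})$, which gives the inclusion. ∎

Let $k$ be any number such that $e^{4\pi k}/M-1$ is negligible. Every $k\in[g,T^{2/5}]$ arises in this way. Let $A$ range over a compact set of positive definite matrices of determinant one.

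Let $\xi'$ be the part of the Fourier series of $\xi$ with frequencies $m\le|z|\le M':=M/m^5$. Let $U$ be the periodic solution of $-\operatorname{div}A\nabla U=\xi'$ with mean zero, and put $J=A\nabla U$. Then $J(x)\sim N(0,\Gamma)$, where comparison with an integral gives
$$\Gamma=\sum_{m\le|z|\le M'}\frac{Azz^{\mathsf T}A}{4\pi^2(z\cdot Az)^2}=kA+O(g).$$
When $A=I$, the matrix $\Gamma$ is a multiple of $I$. Let $\tilde U=\chi U$, where $\chi$ is a smooth cutoff on $D$ with a boundary layer of width $m^{-1/3}$.

**Lemma A.5.**

(a) The field $V_0=\mathcal V[\xi-\xi']_M$ is independent of $J$. It satisfies $\mathbb E\int|V_0|^2\le Cg$, $\mathbb E\int|\nabla V_0|^2\le M^2$, and
$$\mathbb E\sup_{u\in\mathrm{Lip}}\Big|\langle[\xi]_M,u\rangle-\int(J+V_0)\cdot\nabla u\Big|\le\epsilon .$$

(b) We have $\mathbb E\langle\nu,\tilde U\rangle=\operatorname{tr}(A^{-1}\Gamma)+O(\epsilon)$ and $\mathbb E\int|\nabla\tilde U-\nabla U|^2\le\epsilon$. Outside an event of negligible probability, $|\tilde U|\le\epsilon$, $|\nabla\tilde U|\le Ckg$ and $|D^2\tilde U|\le M/m^4$.

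*Proof.* (a) The gradient bound and the contribution of the frequencies below $m$ follow from (A.1).

For the frequencies above $M'$, test against the Neumann eigenfunctions $e_z$. The periodic extension of $e_z$ is bounded and has variation $O(|z|)$, so its squared Fourier mass above $M'$ is $O(|z|/M')$. Also $\int(e_z-[e_z]_M)^2\le C|z|^2/M^2$. Hence the modes $|z|\le M'$ contribute $O(1)$ to $\mathbb E\int|V_0|^2$. The modes $M'<|z|\le M$ contribute $O(\log(M/M'))=O(g)$. The remaining modes contribute $O(1)$, because the rank is at most $M^2$.

Next, $\mathbb E\|\xi'-[\xi']_M\|_{KR}\le CM'/M$. Integration by parts shows that $\langle\xi',u\rangle-\int J\cdot\nabla u$ is a boundary integral of $u$ against the normal component of $J$. Along a vertical side, the primitive of that component has variance at most
$$C\sum_{|z|\ge m}|z|^{-2}(1+z_2^2)^{-1}\le C/m.$$
Horizontal sides are treated in the same way. Normalize $u(0)=0$ and integrate by parts along each side to finish the proof of (a).

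(b) For each Fourier mode $f_z$ of $U$, we have $\langle\chi f_z,[f_z]_M\rangle=1+O(m^{-1/3})$. This gives the first identity. The pointwise standard deviations of $U$, $\nabla U$ and $D^2U$ are $O(1/m)$, $O(\sqrt k)$ and $O(M')$. Their suprema are comparable to maxima over $CM^2$ grid points. Gaussian tail bounds give the remaining claims. ∎

Define
$$H^+(p)=\mathbb E\sup_{u\in\mathrm{Lip}}\Big\{\langle\nu,u\rangle+\int p\cdot\nabla u\Big\},\qquad W^-(q)=\mathbb E\sup\{\langle\nu,\varphi\rangle:\varphi|_{\partial D}=0,\ q+\nabla\varphi\in K\}.$$

**Lemma A.6.** Let $G\sim N(0,\Gamma)$. There is a centered $V$, independent of $G$, with $\mathbb E|V|^2\le Cg$, such that for all $p$,
$$H_{t+k}(p)-\epsilon\le H^+(p)\le\mathbb EH_t(p+G+V)+\epsilon(1+|p|). \tag{A.2}$$
For $q$ in a compact subset of $\operatorname{int}K$ and $0\le\lambda\le C/\sqrt T$,
$$W_{t+k}(q)+\epsilon\ge W^-(q)\ge\mathbb EW_t(q+\lambda A^{-1}G)+\lambda\operatorname{tr}(A^{-1}\Gamma)-\epsilon. \tag{A.3}$$

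*Proof.* By Lemma A.1, one cell of index $t+k$ can be replaced by $\nu$. Restricting $q\cdot x+\varphi$ to single cells gives the first inequality in (A.2). Pasting single-cell optimizers gives the first inequality in (A.3).

For the second inequality in (A.2), apply Lemmas A.3 and A.5(a) with $Y=p+J+V_0$. Take $V=V_0(x)+V_i(x)$, with $x$ uniform and $i$ drawn with weights $2^{-i}$. Since $H_t\ge0$, the missing mass $2^{-g}$ can be assigned to $i=1$.

For the second inequality in (A.3), work on the good event of Lemma A.5(b). Apply Lemma A.4 to $Q=(1+\epsilon)q+\lambda\nabla\tilde U$, which is allowed because $\lambda kg\to0$. Use the competitor $(\lambda\tilde U+\varphi)/(1+\epsilon)$ on that event, and zero elsewhere. The factors $1+\epsilon$ have negligible effect, because $W_t$ is $C\sqrt T$-Lipschitz on compact subsets of $\operatorname{int}K$. ∎

### A.3 Asymptotics of the effective costs

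Let $H_\infty(p)=\max_{q\in K}\{p\cdot q+w(q)\}$. This function is smooth on the open set $-\nabla w(\operatorname{int}K)$. Symmetry and (1) give $D^2w(0)=-(2/\kappa)I$, and hence
$$H_\infty(p)=\kappa+\kappa|p|^2/4+O(|p|^4). \tag{A.4}$$

**Theorem A.7.** Uniformly for $T/2\le t\le T$, $q\in K$ and $|p|\le C\sqrt T$,
$$W_t(q)\ge\sqrt t\,w(q)-o(\sqrt T),\qquad H_t(p)=\sqrt t\,H_\infty(p/\sqrt t)+o(\sqrt T).$$

*Proof.* Fix $\eta>0$, and move from $\eta T$ to $t$ in steps $k\asymp T^{1/4}$.

*Lower bound.* Put $d_t=\sup_K(\sqrt t\,w-W_t)_+$, so that $d_{\eta T}\le C\sqrt{\eta T}$. At a point with $w(q)\ge\eta$, let $B=-\sqrt t\,D^2w(q)$. Apply (A.3) with $\lambda=(\det B)^{-1/2}$ and $A=\lambda B$. By (1), $\lambda=w(q)/(2\sqrt t)$. Taylor expansion gives
$$W_{t+k}(q)\ge\sqrt t\,w(q)-d_t-\lambda k+2\lambda k-o(k/\sqrt T)=\sqrt{t+k}\,w(q)-d_t-o(k/\sqrt T).$$
Thus $d_{t+k}\le\max\{\eta\sqrt T,\ d_t+o(k/\sqrt T)\}$. Iterating and letting $\eta\to0$ gives the lower bounds for both $W_t$ and $H_t$.

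*Upper bound.* Put $\Psi_t(p)=(1+\eta)\sqrt t\,H_\infty(p/\sqrt t)$ and $d_t'=\max(H_t-\Psi_t)$. The maximum exists because $H_t-\Psi_t\le C\sqrt t-\eta\|p\|$. This also gives $d'_{\eta T}\le C\sqrt{\eta T}$.

At a maximizer $p$ for time $t+k$, the function $\Psi_{t+k}$ has a subgradient in $K$. So $p/\sqrt{t+k}$ lies in the compact set $-\nabla w(K/(1+\eta))$. Near this set $\Psi$ is smooth, and (1) gives $\partial_t\Psi=(\det D^2\Psi)^{1/2}$.

Apply (A.2) with $A=(\det D^2\Psi)^{1/2}(D^2\Psi)^{-1}$. The second-order Taylor remainder for an increment $v$ is at most $C\min(|v|^3/T,|v|^2/\sqrt T)$. Hence $d'_{t+k}\le d'_t+o(k/\sqrt T)$. Iterate and let $\eta\to0$. ∎

The next theorem reduces the error near the origin by a factor of almost $T$.

**Theorem A.8.** There are numbers $a\sim\kappa/(2\sqrt T)$ and $c_t\sim\kappa\sqrt T$ such that, for $T-T^{1/3}\le t\le T$ and all $p,q,v$,
$$H_t(p+v)\le c_t+\tfrac a2|p|^2+a\,p\cdot v+C\big(ag^2+a|v|^2+|p|^3/T\big), \tag{A.5}$$
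$$W_t(q)\ge c_t-\tfrac1{2a}|q|^2-C\big(ag^2+\sqrt T|q|^3\big). \tag{A.6}$$

*Proof.* In this proof $s\le0$ is a time variable. For $s\ge-1/4$, put
$$\mathsf H_s(x)=T^{-1/2}H_{T(1+s)}(\sqrt Tx),\qquad\mathsf W_s=T^{-1/2}W_{T(1+s)}.$$
A *model* is a function $\alpha_0+\alpha(|x|^2/2+s)$. For $\ell\le1/2$, let $\ell^3\Theta(\ell)$ be the uniform distance from $\mathsf H$ to the models on $\{|x|\le\ell,\ -\ell^2\le s\le0\}$.

By Theorem A.7 and (A.4), there is $C_0$ such that $\Theta\le C_0+o(1)$ uniformly on compact subsets of $(0,1/2]$. We shall show that $\Theta\le C_0+1$ on $[\ell_0,1/2]$ for large $T$, where $\ell_0=(g^2/T)^{1/3}$.

*Step 1: rescaling.* Suppose $\ell\to0$ and $\Theta\le C_0+1$ on $[2\ell,1/2]$. The best models at scales $\ell'$ and $2\ell'$ differ by $O(\ell'^3)$ in $\alpha_0$ and by $O(\ell')$ in $\alpha$. Take the best model at scale $2\ell$, and sum these differences over dyadic scales. This shows that $\alpha_0\to\kappa$ and $\alpha\to\kappa/2$. Define
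$$r_s(x)=\ell^{-3}\{\mathsf H_{\ell^2s}(\ell x)-\alpha_0-\alpha\ell^2(s+|x|^2/2)\},$$
$$\tilde r_s(x)=\ell^{-3}\{\mathsf W_{\ell^2s}(\alpha\ell x)-\alpha_0-\alpha\ell^2(s-|x|^2/2)\}.$$
Put $R=1+|x|+|s|^{1/2}$. The same summation gives $|r_s(x)|\le CR^3$; for $\ell R\ge c$ this follows from the linear growth of $\mathsf H$.

When $\alpha\ell x\in\operatorname{int}K$, convex duality gives
$$\tilde r_s(x)=\inf_z\Big\{r_s(x+z)+\frac{\alpha}{2\ell}|z|^2\Big\}\le r_s(x), \tag{A.7}$$
and the expression in braces is convex in $z$. If $\ell R\le c$, this expression is larger on $|z|=R$ than at $z=0$, so the infimum is attained in $|z|\le R$. Thus $|\tilde r_s(x)|\le CR^3$. If $\ell R\ge c$, the same bound holds because $\mathsf W$ is bounded.

*Step 2: heat inequalities.* Suppose also that $\ell\ge\ell_0$. Let $P_\sigma$ denote convolution with $N(0,\sigma I)$. We claim that
$$r_{s+\sigma}\le P_\sigma r_s+o(1),\qquad\tilde r_{s+\sigma}\ge P_\sigma\tilde r_s-o(1), \tag{A.8}$$
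locally uniformly in $x$, $s$ and $\sigma>0$.

Cut the time interval of length $\sigma\ell^2T$ into $O(1+\ell^2T^{3/5})$ admissible steps, and use $A=I$. In the units of $\mathsf H$, the errors $\Gamma-kI$ and the variances of the $V$'s add up to $O(g/T+g\ell^2T^{-2/5})=o(\ell^3)$.

Iterate (A.2), and let $f$ be the resulting Gaussian convolution of $\mathsf H_{\ell^2s}$. By Step 1, $|\nabla f|\le C\ell$ and $|D^2f|\le C$ on $|x|\le C\ell$. Also $|f-\alpha_0|\le C(\ell^2+|x|^2)$ everywhere. Hence $f(x+v)\le f(x)+\nabla f(x)\cdot v+C|v|^2$ for $|x|\le C\ell$ and all $v$. The $V$'s therefore cost $o(\ell^3)$. Since models solve the heat equation, the first inequality follows.

For the second, iterate (A.3) with $\lambda=\alpha/\sqrt T$ until the Gaussian walk leaves $K/2$. The probability of leaving is $O(e^{-c/\ell^2})=o(\ell^3)$. The quadratic part loses $\alpha\ell^2\sigma$, while the trace terms add $2\alpha\ell^2\sigma$, up to $o(\ell^3)$. This proves (A.8).

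*Step 3: the gap $d=r-\tilde r$ vanishes.* The functions $P_\sigma r_s$ and $P_\sigma\tilde r_s$ are locally Lipschitz, uniformly in $T$. By (A.7) and (A.8), the oscillation of $r_{s+\sigma}$ on the disc of radius $\ell^{1/4}$ about $x$ is at most $P_\sigma d_s(x)+o(1)$.

The infimum in (A.7) is attained in this disc. Convexity also gives
$$r(x)-r(x+z)-\frac\alpha{2\ell}|z|^2\le\tfrac12\{r(x-z)-r(x+z)\}.$$
Therefore
$$0\le d_{s+\sigma}(x)\le\tfrac12P_\sigma d_s(x)+o(1).$$
By Fatou's lemma, $d^*=\limsup_Td$ satisfies $d^*_{s+\sigma}\le\frac12P_\sigma d^*_s$. Applying this $N$ times with $\sigma=1/N$ gives $d_s^*\le2^{-N}P_1d^*_{s-1}$. Hence $d^*=0$.

*Step 4: conclusion.* Fix $s_0\le-2$. By (A.8) and Step 3, $r_s=P_{s-s_0}r_{s_0}+o(1)$ uniformly on $\{|x|\le1,\ -1\le s\le0\}$. The function $P_{s-s_0}r_{s_0}$ solves the heat equation and is invariant under a quarter turn. Its fourth spatial derivatives on this set are $O(|s_0|^{-1/2})$. It is thus within $O(|s_0|^{-1/2})$ of a model. Since $s_0$ is arbitrary, $\Theta(\ell)\to0$.

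Suppose the claimed bound on $\Theta$ failed along a subsequence. We could then choose $\ell\ge\ell_0$ with $\Theta(\ell)>C_0+1$ and $\Theta\le C_0+1$ on $[2\ell,1/2]$. Necessarily $\ell\to0$, which contradicts the previous paragraph.

Now apply Step 1 with $\ell=\ell_0$, and put $a=\alpha/\sqrt T$ and $c_t=\alpha_0\sqrt T+a(t-T)$. This gives (A.6) and
$$\big|H_t(p)-c_t-\tfrac a2|p|^2\big|\le C(ag^2+|p|^3/T).$$
This implies (A.5) for $|v|\le\sqrt T$. For larger $v$, use $H_t(p+v)\le H_t(p)+C|v|$. ∎

### A.4 Linear response

From now on $\theta=g^{30}$, $M=2^{\theta^{110}}$, $A=I$ and $T-T^{1/3}\le t\le T$. Every fixed power of $\theta$ is $T^{o(1)}$. Put $c^*_t=c_t+\frac a2\operatorname{tr}\Gamma$.

A bar denotes periodic convolution on $D$ with a smooth radial probability kernel of radius $\gamma=m^4/M$. Let
$$\psi(e)=\sup_{|z|\le\theta^{60}}(z\cdot e-|z|^2)\ \ge\ \tfrac14\min(|e|^2,\theta^{60}|e|).$$

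**Theorem A.9.** Let $u\in\mathrm{Lip}$ and $j\in L^1(D;\mathbb R^2)$ be random, with arbitrary dependence on $(\zeta,\xi)$. Put $e=\overline{\nabla u}/a-J$ and $e'=\bar j-J$.

(a) We have $\mathbb E\langle\nu,u\rangle\le c_t^*+Cag^2-ca\,\mathbb E\int|e|^2$.

(b) Suppose $\int j\cdot\nabla f=\langle\nu+f_0,f\rangle$ for all Lipschitz $f$ vanishing on $\partial D$, where $|f_0|\le T$. Then
$$(1+\epsilon)\,\mathbb E\int\|j\|\ge c_t^*-Cag^2+a\,\mathbb E\int\psi(e').$$

(c) Suppose in addition that $\mathbb E\int(\|j\|-j\cdot\nabla u)\le\epsilon$. Then
$$\Big|\mathbb E\int(\nabla u/a-j)\Big|\le C\theta^{-1/2}X,\qquad X:=1+\mathbb E\int\big(|e|^2+\psi(e')+a\|j\|\big).$$

*Proof.* Note first that $\mathbb E\int|J-\bar J|^2\le\epsilon$.

(a) Apply Lemmas A.3 and A.5(a) with $Y=J+V_0+c_1\bar e$. Then apply (A.5) with $p=J$. The fields $V_0+V_i$ are centered and independent of $J$. Also $\mathbb E\int\bar e\cdot(\nabla u-aJ)=a\mathbb E\int|e|^2+O(\epsilon)$. Hence
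$$\mathbb E\langle\nu,u\rangle+c_1a\,\mathbb E\int|e|^2\le c_t^*+Cag^2+Cc_1^2a\,\mathbb E\int|e|^2 .$$
Choose $c_1$ small.

(b) Let $Z(x)$ attain the supremum in $\psi(e'(x))$. On the good event of Lemma A.5(b), apply Lemma A.4 to $Q=a(\nabla\tilde U+\bar Z)$. By (A.6),
$$\begin{aligned}(1+\epsilon)\int\|j\|&\ge\int j\cdot(Q+\nabla\varphi)=\langle\nu+f_0,a\tilde U+\varphi\rangle+a\int j\cdot\bar Z\\&\ge c_t+a\langle\nu,\tilde U\rangle-\frac a2\int|\nabla\tilde U|^2+a\int\{\bar Z\cdot(j-\nabla\tilde U)-|Z|^2\}-Cag^2-R .\end{aligned}$$
The last integral equals $\int\psi(e')$ up to an error of negligible mean. On the bad event, use $a\int\psi(e')\le\int\|j\|+\int|J|$. Now take expectations and apply Lemma A.5(b).

(c) The quantity to be bounded is $|\mathbb E\int(e-e')|$. It is at most $C(\sqrt X+\theta^{-60}X)$, which suffices when $X>\theta$. Assume $X\le\theta$. We shall prove the bound $C/\theta$.

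*Step 1: a range of scales with little error.* Put $b=\theta^4$, and let $\mathsf A_l=[\,\cdot\,]_{2^l}$. Split $e'$ according to whether $|e'|\le\theta^{60}$. The first part has mean square at most $4\theta$. The second has mean at most $4\theta^{-59}$. By orthogonality of martingale increments, some $l\le3b\theta^{101}$ satisfies
$$\mathbb E\int|(\mathsf A_{l+3b}-\mathsf A_l)e|^2\le C\theta^{-100},\qquad\mathbb E\int|(\mathsf A_{l+3b}-\mathsf A_l)e'|\le C\theta^{-50}. \tag{A.9}$$

*Step 2: a second pair with the same fine noise.* Reflection through the center of $D$ preserves the law of $(\zeta,\xi)$. It sends $(u,j)$ to a pair that satisfies the same hypotheses and (A.9), and it reverses the sign of $\mathbb E\int(e-e')$.

Obtain $\tilde\xi$ from $\xi$ by resampling the frequencies $2^{l+b}\le|z|\le2^{l+2b}/m$. Draw $(\tilde u,\tilde j)$ from the conditional law of the reflected pair, given that its noise equals $(\zeta,\tilde\xi)$. Put
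$$u^d=(u-\tilde u)/a,\quad j^d=j-\tilde j,\quad G=J-\tilde J,\quad d=e-\tilde e,\quad d'=e'-\tilde e' ,$$
and let $\alpha=\mathsf A_ld$ and $\alpha'=\mathsf A_ld'$. Then
$$\overline{\nabla u^d}=G+d,\qquad\overline{j^d}=G+d',\qquad\mathbb E\int(\alpha-\alpha')=2\,\mathbb E\int(e-e').$$
Since both gradients lie in $K$,
$$a\,j^d\cdot\nabla u^d\ge-\Xi,\qquad\Xi:=(\|j\|-j\cdot\nabla u)+(\|\tilde j\|-\tilde j\cdot\nabla\tilde u). \tag{A.10}$$

*Step 3: monotonicity of the averages.* Let $S'$ be a dyadic square of side $\ell=2^{-l-2b}$. Write $\langle\cdot\rangle$ for the average over $S'$, and put $v=\langle G\rangle$. Call $S'$ *good* if it does not touch $\partial D$ and the following bounds hold:

- $\langle|d|^2\rangle^{1/2}$ and $\langle|d'|\rangle$ are at most $\theta^{11}$;
- $\langle|\mathsf A_{l+3b}d-\alpha|^2\rangle^{1/2}$ and $\langle|\mathsf A_{l+3b}d'-\alpha'|\rangle$ are at most $\theta^{-40}$;
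- $\langle|G-v|^2\rangle$, $\ell\langle|\operatorname{div}j^d|\rangle$, $\langle\Xi\rangle$ and $(\gamma/\ell)\langle|j^d|\rangle$ are at most $T^{-2}$.

Choose $S'$ uniformly at random. The four quantities in the last line then have negligible means. For the divergence, this holds because $\zeta$ and all unresampled frequencies cancel. By Markov's inequality and (A.9), $S'$ is bad with probability at most $C\theta^{-10}$.

We claim that on a good square with $|\alpha|,|\alpha'|,|v|\le2\theta^2$,
$$(v+\alpha)\cdot(v+\alpha')\ge-C\theta^{-3}. \tag{A.11}$$
Dilate $S'$ and $u^d$ together so that $S'$ has unit side, and make $u^d$ vanish at its center. Let $f$ be $\overline{u^d}-(v+\alpha)\cdot x$ minus its mean. In the next two estimates, norms are taken in $L^2(S')$. We have $\|\nabla f\|_2\le C\theta^{11}$. In the identity $\int f^2=\int\nabla f\cdot\mathcal Vf$, replace $\mathcal Vf$ by its averages on the grid of side $2^{-b}$. This gives $\|f\|_2\le C\theta^{-40}$.

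By Fubini's theorem, some concentric disc $B$, with radius in $[1/4,1/3]$, satisfies
$$\oint_{\partial B} f^2\le C\theta^{-80},\quad\oint_{\partial B}|\nabla f|^2\le C\theta^{22},\quad\oint_{\partial B}\big|\overline{j^d}\big|\le C\theta^{11},\quad\oint_{\partial B}\overline{|j^d|}\le C\langle|j^d|\rangle .$$
We may also require that the integral of $|\overline{j^d}|$ within distance $2^{1-b}$ of $\partial B$ be at most $C2^{-b}\theta^{11}$. On the circle, $\sup f^2\le C\theta^{-29}$. Hence $\oint|f|\,|\overline{j^d}|\le C\theta^{-3}$.

Mollify the identity $\operatorname{div}(u^dj^d)=j^d\cdot\nabla u^d+u^d\operatorname{div}j^d$ and integrate it over $B$. Use (A.10), the bound $|u^d|\le C/a$, and
$$\big|\overline{u^dj^d}-\overline{u^d}\;\overline{j^d}\big|\le\frac{C\gamma}{a\ell}\,\overline{|j^d|}.$$
With $\mathbf n$ the outer normal, the result is
$$-\frac CT\le\oint_{\partial B}\overline{u^d}\;\overline{j^d}\cdot\mathbf n=\oint_{\partial B} f\,\overline{j^d}\cdot\mathbf n+(v+\alpha)\cdot\int_B\overline{j^d}+O(1/T).$$
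Finally, $\int_B\overline{j^d}=|B|(v+\alpha')+O(\theta^{-40})$. This proves (A.11).

*Step 4: choosing $v$.* Let $S$ be a uniformly chosen dyadic square of side $2^{-l}$. Both $\alpha$ and $\alpha'$ are constant on $S$. They are at most $\theta^2$ in size, except with probability $C\theta^{-3}$.

The vector $G(x)$ is isotropic Gaussian, with variance of order $\theta^4$. So every disc of radius $1/\theta$ centered in $\{|z|\le2\theta^2\}$ has probability at least $c\theta^{-6}$. By Parseval's identity, the squared covariance of $G(x)$ and $G(x')$ has average $O(4^{-b})$ over $S\times S$. By Gebelein's maximal correlation inequality, the fraction of $S$ on which $G$ lies in a given disc has variance $O(2^{-b})$.

Take a union bound over a net of $O(\theta^6)$ centers. Except with negligible probability, every disc of radius $2/\theta$ centered in $\{|z|\le\theta^2\}$ then contains $G(x)$ for a fraction at least $c\theta^{-6}$ of $S$. Except with probability $C\theta^{-4}$, a smaller fraction of $S$ lies in bad squares or has $|G-v|>1/\theta$.

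Thus, except with probability $C\theta^{-3}$, some good $S'\subset S$ has $|v+(\alpha+\alpha')/2|\le3/\theta$. Since
$$(v+\alpha)\cdot(v+\alpha')=\big|v+\tfrac12(\alpha+\alpha')\big|^2-\tfrac14|\alpha-\alpha'|^2,$$
(A.11) gives $|\alpha-\alpha'|\le C/\theta$. By Cauchy–Schwarz and the splitting in Step 1, the exceptional event contributes at most $C/\theta$ to $\mathbb E|\alpha-\alpha'|$. ∎

## Appendix B. Proofs of the Main Results

### B.1 Proof of Lemma 2.1

Let $P_t$ now be the semigroup with generator $\Delta-x\cdot\nabla/2$. It is reversible for $\omega$ and has transition law $N(e^{-t/2}x,2(1-e^{-t})I)$.

For centered $h$, put $\tilde h=h\,d\mu/d\omega$, so that $\int\tilde h^2dx=8\pi\|h\|_2^2$. The function $\mathcal Gh=\int_0^\infty P_t\tilde h\,dt$ satisfies $\int\nabla\mathcal Gh\cdot\nabla f\,d\omega=\langle h,f\rangle$. Hence
$$\|h\|_*^2=\int_0^\infty\|P_{t/2}\tilde h\|^2_{L^2(\omega)}\,dt .$$
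For $t\le1$, the integrand is a form on $L^2(\mu)$ with norm at most $C$ and trace at most $C/t$. Its Hilbert–Schmidt norm is therefore at most $Ct^{-1/2}$. For $t\ge1$, these quantities decay exponentially by the spectral gap.

This proves (a). It also shows that bounded sets of centered functions in $L^2(\mu)$ are precompact for $\|\cdot\|_*$, and that
$$\text{the trace of }\|\cdot\|_*^2\text{ on any }d\text{-dimensional subspace is at most }C\log2d. \tag{B.1}$$

The two bounds in (b) follow from $0\le w\le\kappa$. Next, $\kappa-w(q)=|q|^2/\kappa+o(|q|^2)$, and concavity gives $\kappa-w(q)\ge c|q|^2$ on $K$. Thus $\mathcal R\le C\|\cdot\|_*^2$. By convexity,
$$\mathcal R(y+y')\le(1-\eta)\,\mathcal R\big(y/(1-\eta)\big)+C\|y'\|_*^2/\eta . \tag{B.2}$$

Testing with $u=xv$, where $v\in C_c^\infty$, gives the lower limit in (b). For the upper limit, first let $\langle h,u\rangle=\int\nabla v\cdot\nabla u\,d\omega$ for such a $v$. Then $\mathcal R(xh)\le\int(H_\infty(x\nabla v)-\kappa)d\omega$, and (A.4) applies. These $h$ are dense for $\|\cdot\|_*$, so (B.2) and precompactness complete the proof of (b).

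Part (c) follows from (b), because $x\mapsto\Lambda(x^2)$ is convex, finite, and positive for $x>0$. ∎

### B.2 Reduction to coarse counts

Divide $[-g,g]$ into $m$ intervals of length $\delta=2g/m$, and add the two outer half-lines. Let $\mathcal B$ be the resulting product partition of $\mathbb R^2$. We call its bounded cells *boxes*. Let $\mathcal H_{\mathcal B}$ be the $\mathcal B$-measurable part of $\mathcal H$. Conditional expectation given $\mathcal B$ commutes with $\Pi$ and converges strongly to the identity.

For each box $B=x_B+\delta D$, take an independent copy $\nu_B$ of $\nu$ with index $t_B=\log(n\mu(B)/M^2)/8\pi$. This index is in the range of Theorem A.9. Put
$$w_B=\delta\sqrt{\mu(B)}=(1+O(\epsilon))\sqrt{8\pi}\,\omega(B),\qquad u_B=\delta^{-1}u(x_B+\delta\,\cdot).$$
Define the measure $\nu^*$, the function $F$ and two constants by
$$\langle\nu^*,u\rangle=\sum_Bw_B\langle\nu_B,u_B\rangle,\quad F(y)=\mathbb E\|\nu^*+y\|_{KR},\quad c_n=\sum_Bw_Bc^*_{t_B},\quad a_n=a/\sqrt{8\pi}.$$
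Then $c_n\sim\kappa\sqrt L$ and $a_n\sim\kappa/(2\sqrt L)$. The function $F$ is convex and 1-Lipschitz for $\|\cdot\|_{KR}$, and $\|\cdot\|_{KR}\le C\|\cdot\|_*$.

Let $\mu_n$ be the empirical measure of the Gaussian sample. Let $Y_n$ be the function equal to $\sqrt n\{\mu_n(B)/\mu(B)-1\}$ on each $B\in\mathcal B$. Put $\mathcal S=\sqrt n\,\widehat{CD}$.

**Lemma B.1.** Under the null, on the event $\|Y_n\|_2\le n^{1/8}$ and for all $x\ge1$,
$$\mathbb P\big(|\mathcal S-F(\Pi Y_n)|>\epsilon x\mid Y_n\big)\le Ce^{-x^2}.$$

*Proof.* Condition on $Y_n$, and let $Y^{(1)},Y^{(2)}$ be its conditional means given each coordinate. Let $\tilde\mu_i=(1+Y^{(i)}/\sqrt n)N(0,1)$, with distribution function $\tilde F_i$. Every cell has mass $n^{-o(1)}$, so these density ratios are $1+O(n^{-1/3})$.

The ratios $\tilde F_i/\Phi$ and $(1-\tilde F_i)/(1-\Phi)$ are then also $1+O(n^{-1/3})$. Since $\Phi'\circ\Phi^{-1}$ is concave and nonnegative, the map $\Phi^{-1}\circ\tilde F_i$ has derivative $1+O(n^{-1/3})$. This map preserves ranks and sends $\tilde\mu_i$ to $N(0,1)$.

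Monotone couplings are optimal on the line, and the empirical measure of the normal scores is within $O(\sqrt L/n)$ of $N(0,1)$. Writing $\mu_{n,i}$ for the marginals of $\mu_n$, we obtain
$$\mathcal S=(1+O(n^{-1/3}))\,\mathcal S_0+O(\mathcal S_1+\mathcal S_2+\epsilon),$$
where $\mathcal S_0=\sqrt n\|\mu_n-\tilde\mu_1\otimes\tilde\mu_2\|_{KR}$ and $\mathcal S_i=\sqrt n\|\mu_{n,i}-\tilde\mu_i\|_{KR}$.

Given their cells, the points are independent, and $\mathcal S_0,\mathcal S_1,\mathcal S_2$ are $Cn^{-1/2}$-Lipschitz in each point. Boxes have diameter $O(\delta)$. The unbounded cells contain a negligible fraction of the points, and $\mu$ restricted to a convex set satisfies Gaussian concentration. By the martingale method, the three variables are sub-Gaussian about their conditional means, with negligible scale.

Summing over intervals shows that the conditional means of $\mathcal S_1$ and $\mathcal S_2$ are at most $C\delta\sqrt m+Ce^{-g^2/4}\le\epsilon$. For $\mathcal S_0$, write
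$$\sqrt n(\mu_n-\tilde\mu_1\otimes\tilde\mu_2)=\sqrt n\sum_{B\in\mathcal B}\{\mu_n|_B-\mu_n(B)\mu(\cdot\mid B)\}+\Pi Y_n-n^{-1/2}Y^{(1)}Y^{(2)} .$$
The last term has norm $O(n^{-1/4})$. By (R1), the unbounded cells contribute a negligible amount to the sum.

In a box, $\mu(\cdot\mid B)$ is a mixture that gives weight $1-Cg\delta$ to the uniform law. By (R1), replacing the $n_B$ points there by uniform points changes their centered sum by at most $C\delta L\sqrt{g\delta n_B}$ in expected norm. After division by $\sqrt n$, these errors have a negligible total. Lemma A.1 now replaces the sum by $\nu^*$. The conditional mean of $\mathcal S_0$ is therefore $F(\Pi Y_n)+O(\epsilon)$. ∎

Let $\mathbb W$ be a standard Gaussian vector in $\mathcal H_{\mathcal B}$. By Bernstein's inequality, $\mathbb P(\|Y_n\|_2>n^{1/8})\le\exp(-n^{0.24})$. On the complementary event, Stirling's formula shows that each multinomial probability is $1+O(n^{-1/8+o(1)})$ times the Gaussian measure of the corresponding lattice cell. These cells have diameter $n^{-1/2+o(1)}$.

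Together with Lemma B.1, this gives, for $1\le s\le n^{1/5}$ and all $x$,
$$\mathbb P_0(\mathcal S>x+\epsilon\sqrt s)\le(1+o(1))\,\mathbb P(F(\mathbb W)>x)+e^{-gs}. \tag{B.3}$$
The same holds with $\mathcal S$ and $F(\mathbb W)$ exchanged, and for lower tails.

### B.3 Two expansions of $F$

**Lemma B.2.**

(a) If $y$ is centered and $\|y\|_2\le m^2$, then $F(y)\le c_n+Ca(g^2+\|y\|_*^2)$.

(b) The function $F(y)-\frac12a_n\|y\|_*^2$ is $Cag^{-3}$-Lipschitz for $\|\cdot\|_2$ on the convex set
$$\mathcal K=\Big\{y\in\mathcal H_{\mathcal B}:\ \|y\|_*\le g^3,\ \max_B\sqrt{\mu(B)}\,\big|y|_B\big|\le g^3\Big\}.$$

*Proof.* Let $u$ attain $\|\nu^*+y\|_{KR}$, with $u(0)=0$. Then $\mathbb Eu$ is a subgradient of $F$ at $y$. Let $e_B$ be the field $e$ of Theorem A.9 for $u_B$, and put $\mathcal E=\sum_Bw_B\mathbb E\int|e_B|^2$.

Let $u^\circ$ be $\mathbb Eu$ mollified at radius $\delta\gamma$. Since $\mathbb EJ=0$, we have $\nabla u^\circ=a\mathbb Ee_B$ in each box, outside a layer of relative width $\gamma$. Hence
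$$\int|\nabla u^\circ|^2d\omega\le Ca^2\mathcal E+\epsilon,\qquad\langle y,\mathbb Eu\rangle\le Ca\|y\|_*\sqrt{\mathcal E+1}+\epsilon . \tag{B.4}$$
Theorem A.9(a) gives $F(y)\le c_n+Cag^2-ca\mathcal E+\langle y,\mathbb Eu\rangle$. This proves (a).

For (b), use (R3) to choose a flux $j$ for $\nu^*+y$ that is optimal to within $1/n$. Then $\int(\|j\|-j\cdot\nabla u)\le1/n$. Put $j_B=(\delta^2/w_B)\,j(x_B+\delta\,\cdot)$. For $y\in\mathcal K$, each pair $(u_B,j_B)$ satisfies all the hypotheses of Theorem A.9.

We have $\mathbb E\int\|j\|-\mathbb E\langle\nu^*,u\rangle\le\langle y,\mathbb Eu\rangle+1/n$. Sum parts (a) and (b) of Theorem A.9 over the boxes, and apply (B.4). This gives
$$\sum_Bw_BX_B\le Cg^6,\qquad\mathbb E\int_{\mathbb R^2\setminus[-g,g]^2}\|j\|\le Cag^6 .$$

Let $v=u^\circ/a_n-\mathcal Gy$, centered with respect to $\omega$. Then $\int|\nabla v|^2d\omega\le Cg^6$. Take any $f$ with $|\nabla f|\le C$ and $|D^2f|\le T$. We have $\int\mathbb Ej\cdot\nabla f=\langle y,f\rangle$. Freezing $\nabla f$ in each box and applying Theorem A.9(c) gives
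$$\Big|\int\nabla v\cdot\nabla f\,d\omega\Big|\le Cg^6\theta^{-1/2}=Cg^{-9}.$$

Let $t_0=g^{-12}$. For $|f_1|\le1$, choose $f=\int_{t_0}^\infty(P_tf_1-\int f_1d\omega)\,dt$. The explicit transition law gives $|\nabla f|\le C$ and $|D^2f|\le C/t_0$. The last display therefore yields $\|P_{t_0}v\|_{L^1(\omega)}\le Cg^{-9}$.

Reversibility and the identity $\rho=8\pi(d\omega/dx)^2$ show that $P_{t_0}$ maps $L^1(\omega)$ to $L^2(\mu)$ with norm at most $Ct_0^{-1/2}$. Hence
$$\|v\|_2\le C\|v-P_{2t_0}v\|_{L^2(\omega)}+\|P_{2t_0}v\|_2\le Ct_0^{1/2}g^3+Ct_0^{-1/2}g^{-9}\le Cg^{-3}.$$
Thus the projection of $\mathbb Eu-a_n\mathcal Gy$ onto $\mathcal H_{\mathcal B}$ has norm at most $Cag^{-3}$ throughout $\mathcal K$. This proves (b). ∎

**Lemma B.3.** We have $F(0)\ge c_n-Cag^2$. Moreover, let $s\ge g^3$ and $s/L\to\beta\in[0,\infty]$, and put $r_n=\min(s/\sqrt L,\sqrt s)$. Suppose $\|y_n\|_2\le Cm\sqrt s$ and $\|y_n/\sqrt s-h\|_*\to0$ for a centered $h\in L^2(\mu)$. Then
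$$F(y_n)=c_n+\sqrt L\,\mathcal R\big(\sqrt{s/L}\,h\big)+o(r_n).$$

*Proof.* For $\beta=\infty$, both sides equal $\sqrt s\,\|h\|_{KR}+o(\sqrt s)$. Assume $\beta<\infty$, and write $H_B^+,W_B^-$ for $H^+,W^-$ at index $t_B$.

Let $v$ have bounded Hessian, with $\nabla v$ in a compact subset of $\operatorname{int}K$. Add to $v$ the optimizer for $W_B^-(\nabla v(x_B))$ in each box, and divide by $1+C\delta$. The added function is $O(\delta)$, so
$$F(\sqrt s\,h)\ge\sqrt s\,\langle h,v\rangle+\sum_Bw_BW_B^-(\nabla v(x_B))-\epsilon . \tag{B.5}$$
Next, let $Y$ be a fixed field in $C_c^\infty$ times a factor $O(\sqrt L)$. Define $y_Y$ by $\langle y_Y,u\rangle=\int Y\cdot\nabla u\,\sqrt\rho\,dx$. Optimizing separately in each box gives
$$F(y_Y)\le\sum_Bw_BH_B^+(Y(x_B))+\epsilon . \tag{B.6}$$

*Case $0<\beta<\infty$.* Since $F$ is Lipschitz, we may take $y_n=\sqrt s\,h$. By (B.5), (A.3) and Theorem A.7,
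$$\liminf F(y_n)/\sqrt L\ge\sqrt\beta\,\langle h,v\rangle+\int w(\nabla v)\,d\omega.$$
By shrinking and mollifying elements of $\mathrm{Lip}$, the supremum over such $v$ is $\kappa+\mathcal R(\sqrt\beta h)$.

In the other direction, use (B.6) with $Y=\sqrt T\,Y_0$, together with (A.2) and Theorem A.7. This gives
$$\limsup F(y_n)/\sqrt L\le\sup_{u\in\mathrm{Lip}}\Big\{\sqrt\beta\,\langle h,u\rangle+\int\big(H_\infty(Y_0)-Y_0\cdot\nabla u\big)d\omega\Big\}.$$
The expression in braces is convex in $Y_0$. It is affine and continuous in $u$ on the compact set $\{u\in\mathrm{Lip}:u(0)=0\}$. Also $w(q)=\inf_p\{H_\infty(p)-p\cdot q\}$ on $K$. By the minimax theorem, the infimum over $Y_0\in C_c^\infty$ is again $\kappa+\mathcal R(\sqrt\beta h)$.

*Case $\beta=0$.* Lemma A.6 with $\lambda=a$ and Theorem A.8 give
$$H_B^+(p)\le c^*_{t_B}+\tfrac a2|p|^2+C(ag^2+|p|^3/T),$$
$$W_B^-(q)\ge c^*_{t_B}-\tfrac1{2a}|q|^2-C(ag^2+\sqrt T|q|^3)\qquad(q\in K/2).$$
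Taking $h=0$ and $v=0$ in (B.5) gives the bound on $F(0)$. Taking $v=a_n\sqrt s\,v_0$ with $v_0\in C_c^\infty$ gives
$$F(\sqrt s\,h)-c_n\ge\tfrac12a_ns\|h\|_*^2-o(r_n).$$
Inequality (B.6) gives the matching upper bound for the dense class of $h$ used in B.1.

By Lemma B.2(a), $F-c_n$ satisfies (B.2) up to $O(ag^2)$, with the last term multiplied by $a$. Since $ag^2=o(r_n)$, both bounds extend to $y_n$. Lemma 2.1(b) puts the result in the stated form. ∎

### B.4 Proof of Theorems 2.2 and 2.3

Let $Q_n=\|\mathbb W\|_*^2-\mathbb E\|\mathbb W\|_*^2$. The compressions of $\|\cdot\|_*^2$ to $\mathcal H_{\mathcal B}$ converge in Hilbert–Schmidt norm. Hence $Q_n\Rightarrow\sum_i\lambda_i(Z_i^2-1)$, with uniformly exponential tails. For any $s\to\infty$, the upper $e^{-s}$ quantile of $Q_n$ is $(2\lambda_1+o(1))s$. The upper bound comes from the moment generating function, and the lower bound from the leading term.

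*Levels with $s\le g^3$.* By (B.1), $\mathbb E\|\mathbb W\|_*^2\le Cg$. Gaussian concentration then gives $\mathbb P(\mathbb W\notin\mathcal K)\le e^{-g^5}$. Extend the function in Lemma B.2(b) to $\mathcal H_{\mathcal B}$ with the same Lipschitz constant, and use Gaussian concentration again. For some number $c_n'$,
$$\mathbb P\big(|F(\mathbb W)-c_n'-\tfrac12a_nQ_n|>ag^{-1/2}\big)\le e^{-g^4}. \tag{B.7}$$
With (B.3), this proves the limit law and the quantile formula for $s\le g^3$, with $\mathcal S$ centered at $c_n'$.

Lemma B.2(a) and the inequality $F(\mathbb W)+F(-\mathbb W)\ge2F(0)$ show that $c_n'=c_n+O(ag^2)$.

*Levels with $s\ge g^3$.* Pass to a subsequence on which $s/L$ has a limit. The symmetric set $\mathcal K_0=\{y\in\mathcal H_{\mathcal B}:\|y\|_*\le g,\ \|y\|_2\le2m\}$ has Gaussian measure at least $1/2$.

By Gaussian isoperimetry, $\mathbb W$ is within $L^2$ distance $\sqrt{2(1+\eta)s}$ of $\mathcal K_0$, except with probability $e^{-(1+\eta)s}$. On that event, precompactness and Lemma B.3 give, uniformly,
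$$F(\mathbb W)\le c_n+\sqrt L\,\Lambda\big((1+\eta)s/L\big)+o(r_n).$$

Conversely, take $h\in\mathcal H$ with $\|h\|_2^2<2$, and let $h_{\mathcal B}$ be its projection onto $\mathcal H_{\mathcal B}$. By the Gaussian shift formula and symmetry,
$$\mathbb P(\mathbb W\in\sqrt s\,h_{\mathcal B}+\mathcal K_0)\ge\tfrac12e^{-s\|h\|_2^2/2}.$$
On this event, $F(\mathbb W)=c_n+\sqrt L\,\mathcal R(\sqrt{s/L}\,h)+o(r_n)$.

By Lemma 2.1, $\sqrt L\,\Lambda(s/L)\asymp r_n$. Suitable choices of $\eta$ and $h$ bring the two bounds within any fixed multiple of $r_n$. Since $ag^2+\epsilon\sqrt s=o(r_n)$, (B.3) gives the quantile formula centered at $c_n'$.

*Centering at the mean.* These results hold along every sequence of levels. Hence $\sqrt n\,q_n(s)\le c_n'+Cs/\sqrt L$ uniformly for $1\le s\le n^{1/5}$. Also $0\le\mathcal S\le n$.

For the lower tail, (B.3) and (B.7) give $\mathbb P_0(\sqrt L(\mathcal S-c_n')<-x)\le Ce^{-cx}+\epsilon$. This probability is zero for $x>CL$. Thus all moments of $\sqrt L(\mathcal S-c_n')$ are bounded, so they converge. In particular, $\mathbb E_0\mathcal S=c_n'+o(L^{-1/2})\sim\kappa\sqrt L$.

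The last formula of Theorem 2.2 follows by taking $s=bL$ with $b$ on either side of $\Lambda^{-1}(x)$. ∎

### B.5 Proof of Theorems 2.4 and 3.1

*Theorem 2.4.* Appendix A involves neither $\mu$ nor ranks. For (a), omit the marginal maps from Lemma B.1 and use $Y_n$ in place of $\Pi Y_n$.

For (b), divide the unit square into $m^2$ boxes, with no unbounded cells. Extend Lipschitz functions to the plane before mollifying them. Let $P_t$ be the Neumann heat semigroup, which satisfies the bounds used in B.1 and B.3 by reflection. Use cosine polynomials in place of $C_c^\infty$ as the dense class of potentials. The leading constant of $c_n$ is $\kappa$ times the total mass of $\omega$, which is now $(8\pi)^{-1/2}$. The other steps are unchanged. ∎

*Theorem 3.1.* Take $s=L$ in (b) and $s=1$ in (c). In each case, the likelihood ratio of the sample has second moment at most $e^{Cs}$ under the null. By Cauchy–Schwarz and Lemma B.1 with $x=\sqrt{gs}$, we have $\mathcal S=F(\Pi Y_n)+O(\epsilon\sqrt s)$ with probability tending to one under the alternative.

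The Stirling approximation now couples $\Pi Y_n$ with $\mathbb W+\tau_n\sqrt{2s}\,h_{\mathcal B}$. The error is at most $n^{-1/3}$ with probability tending to one.

For $s\ge g^3$, apply Lemma B.3. For $s\le g^3$, the shifted vector lies in $\mathcal K$ with probability tending to one. The shift changes the function in Lemma B.2(b) by $O(ag^{-3/2})$. Hence
$$\mathcal S=c_n'+\tfrac12a_n\big\{\|\mathbb W+\tau_n\sqrt{2s}\,h_{\mathcal B}\|_*^2-\mathbb E\|\mathbb W\|_*^2\big\}+o_{\mathbb P}(a).$$
This proves (c). When $s\to\infty$, both ranges give
$$\mathcal S=c_n'+\sqrt L\,\mathcal R\big(\tau\sqrt{2s/L}\,h\big)+o_{\mathbb P}(r_n).$$
This proves (b), and comparison with Theorem 2.2 proves (a). ∎

### B.6 Proof of Theorem 4.1

(a) The p-values are valid, so the false discovery rate is at most $\alpha$ under any dependence (Benjamini and Yekutieli, 2001). Put $s'=s+\log\{2(1+\log p)/\alpha\}$, so that $s'\sim s$. By Theorem 3.1(a) and Markov's inequality, a fraction $1-o_{\mathbb P}(1)$ of the active p-values are at most
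$$e^{-s'}=\frac{\alpha|\mathcal A|}{2p(1+\log p)}.$$
Once this fraction exceeds $1/2$, the procedure selects all of these features.

(b) Put $s''=s-\sqrt s$. By Theorem 3.1(a), only $o_{\mathbb P}(|\mathcal A|)$ active statistics exceed $q_n(s'')$. With probability tending to one, any threshold that keeps $\eta|\mathcal A|$ of them therefore keeps every statistic that is at least $q_n(s'')$.

The inactive statistics are i.i.d., because their ranks relative to the response are independent uniform permutations. With probability tending to one, at least $|\mathcal A|e^{\sqrt s}/2$ of them are at least $q_n(s'')$. ∎
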